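\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\B}{\mathscr{B}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bn}{\mathbf{n}}

\begin{document}

\title{{\bf A Short Proof of the Poisson Complexity\\ of Sample Reuse}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Chen's theorem that the number of additional
samples drawn by the sample reuse method is dominated by a Poisson
variable and converges to it in distribution. The proof obtains the
probability of a whole run as one product and then compares two power
series. It uses only the independence of the original samples, the
exponential series and a Riemann sum.
\end{abstract}

\section{Introduction}

Monte Carlo studies often call for $N$ uniform samples from each of $m$
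nested sets. This happens, for example, when a mean value depends on a
bounded random vector whose density is known only to be a nonincreasing
function of the norm. Bounds for such a mean come from uniform
distributions on concentric balls \cite{BL,Chen}. Treating the sets
separately costs $Nm$ simulations. The sample reuse method of Chen, Zhou
and Aravena \cite{CZA} visits the sets from the largest to the smallest
and keeps each sample for as long as it lies in the current set.

Chen, Aravena and Zhou \cite{CAZ} bounded the expected cost of this
method independently of $m$. Chen \cite[Theorem 3]{Chen} then showed
that the cost beyond the first $N$ samples is dominated by a Poisson
variable, which is also its limit as the chain of sets is refined. His
proof, the only one we know in the literature, begins by showing that the
costs of the separate stages are independent binomial variables. It then
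compares each of them with a Poisson variable.

Here we prove the full theorem, including its strict inequalities,
without studying the stages separately. Both of our steps have classical
relatives. For $N=1$, our product formula is the one behind the
independence property of discrete record values, due to Shorrock
\cite{Shorrock}. Our comparison of series is an algebraic counterpart of
the coupling that truncates a Poisson variable at $1$; see Serfling
\cite{Serfling} and Klenke and Mattner \cite[Section 2.7]{KM}. No result
of the cited papers is used in the proof.

Section 2 describes the algorithm. Section 3 states the theorem and
compares our argument with the other available routes. Section 4
concludes, and Appendix A contains the entire proof.

\section{Sample Reuse}

We first recall the algorithm in the form given in \cite{Chen}. Let
$\B_1\supseteq\B_2\supseteq\cdots\supseteq\B_m$ be measurable sets, let
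$v_\ell$ be the Lebesgue measure of $\B_\ell$, and suppose that
\[
0<V_{\min}=v_m<v_1=V_{\max}<\infty .
\]
Fix an integer $N\ge1$. Let $X_{\ell,i}$, for $1\le\ell\le m$ and
$1\le i\le N$, be independent samples, with $X_{\ell,i}$ uniform on
$\B_\ell$.

The algorithm maintains a list of $N$ samples, which at stage $1$ is
$(X_{1,1},\dots,X_{1,N})$. At stage $\ell=2,\dots,m$ it does the
following.

(i) It deletes the entries that lie outside $\B_\ell$. Their number is
denoted by $\bn_\ell$.

(ii) It moves the other entries to the front, keeping their order.

(iii) It fills each vacant position $i$ with $X_{\ell,i}$.

Only a newly inserted sample needs a simulation. The total number of
simulations is therefore $N+\bS$, where
\[
\bS=\sum_{\ell=2}^m\bn_\ell .
\]

\section{Poisson Complexity}

The distribution of $\bS$ is described by the following result, which is
Theorem 3 of \cite{Chen}.

\begin{theorem}[Chen]\label{main}
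Let $\bP$ be a Poisson variable with mean
$\lambda=N\ln(V_{\max}/V_{\min})$. Then
\[
\Pr\{\bS=0\}=\Pr\{\bP=0\},\qquad
\Pr\{\bS\le k\}>\Pr\{\bP\le k\},\quad k=1,2,\dots
\]
If $N$, $V_{\max}$ and $V_{\min}$ are fixed and
$\nu=\max_{2\le\ell\le m}(v_{\ell-1}-v_\ell)$ tends to $0$, then $\bS$
converges in distribution to $\bP$.
\end{theorem}

The proof is given in Appendix A. The condition $V_{\min}<V_{\max}$ is
implicit in \cite{Chen}: when the two volumes are equal, $\bS=\bP=0$
almost surely and the inequalities cannot be strict.

The idea can be seen with $N=1$. Replacements occur exactly at two stages
$a<b$ if and only if $X_{1,1}\in\B_{a-1}\setminus\B_a$,
$X_{a,1}\in\B_{b-1}\setminus\B_b$ and $X_{b,1}\in\B_m$. This has
probability
\[
\frac{v_{a-1}-v_a}{v_1}\cdot\frac{v_{b-1}-v_b}{v_a}\cdot\frac{v_m}{v_b}
=e^{-\lambda}\Bigl(\frac{v_{a-1}}{v_a}-1\Bigr)
\Bigl(\frac{v_{b-1}}{v_b}-1\Bigr),
\]
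as one sees by shifting the denominators. The same rearrangement works
for every run and every $N$. Summing over runs leads to
\begin{equation}\label{sandwich}
\sum_{n=0}^k\frac{\lambda^n}{n!}
\;<\;e^{\lambda}\Pr\{\bS\le k\}
\;\le\;\sum_{n=0}^k\frac{\mu^n}{n!},\qquad k=1,2,\dots,
\end{equation}
where $\mu=N\sum_{\ell=2}^m(v_{\ell-1}-v_\ell)/v_\ell$ is a Riemann sum
for $\lambda$. This gives both the domination and the limit.

For comparison, the proof in \cite[Appendix C]{Chen} has four parts. It
finds the joint law of the $\bn_\ell$ by an induction involving unequal
sample sizes and iterated binomial identities. It compares binomial and
Poisson distribution functions by differentiation. A second induction
passes to sums, and three steps of integral estimates give the limit of
the generating function.

Known tools suggest two other routes. The truncation coupling
\cite{KM,Serfling} can replace the last three parts of Chen's proof. It
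still needs the joint law of the $\bn_\ell$, obtained either as above or
by showing that the list remains independent and uniform conditionally
on the earlier counts. One then splits the counts into Bernoulli
variables, couples these to Poisson variables, and examines the coupling
for strictness and for its error. Alternatively, Huber and Schott
\cite{HS} obtain an exact Poisson law for a related algorithm on a
continuous family of sets. To use it here, one must interpolate the
chain, relate the two algorithms and discretize a Poisson process. The
proof below needs no conditioning and no auxiliary random variables, and
the strict inequality comes from the sign of a coefficient.

\section{Conclusion}

The Poisson complexity of sample reuse comes from the fact that every
stage inserts as many samples as it deletes. This makes the probability
of a run equal to $e^{-\lambda}$ times one factor for each deletion. The
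exponential series then gives the strict Poisson bound, and a Riemann
sum gives the limit.

\appendix

\section{Proof of Theorem \ref{main}}

We begin with the probability of a run. Let
$J=\{2,\dots,m\}\times\{1,\dots,N\}$. Let $\bD$ be the set of
$(\ell,i)\in J$ such that stage $\ell$ deletes the entry in position
$i$, so that $\bS=|\bD|$. For $j=(\ell,i)\in J$ put
$\theta_j=v_{\ell-1}/v_\ell\ge1$. Then
$\prod_{j\in J}\theta_j=(v_1/v_m)^N=e^\lambda>1$.

\begin{lemma}\label{run}
For every $T\subseteq J$, we have
$\Pr\{\bD=T\}=e^{-\lambda}\prod_{j\in T}(\theta_j-1)$.
\end{lemma}

\begin{proof}
Make a dry run of the algorithm that ignores the values of the samples
and deletes the positions prescribed by $T$. It involves no randomness,
so it inserts a fixed collection of samples $X_{a,i}$. Impose one
condition on each of them:
\[
\begin{array}{ll}
X_{a,i}\in\B_{b-1}\setminus\B_b
 &\text{if the dry run deletes it at stage } b>a,\\[2pt]
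X_{a,i}\in\B_m
 &\text{if the dry run never deletes it.}
\end{array}
\]
Since the sets are nested, the condition says that the real algorithm,
having inserted $X_{a,i}$, keeps it exactly as long as the dry run does.
If all the conditions hold, the two runs therefore agree stage after
stage, and $\bD=T$. Conversely, if $\bD=T$, the runs coincide and all the
conditions hold.

The samples are independent, so $\Pr\{\bD=T\}$ is the product of the
probabilities of these conditions, namely $(v_{b-1}-v_b)/v_a$ in the
first case and $v_m/v_a$ in the second. Stage $\ell\ge2$ inserts as many
samples as it deletes. Hence each $(\ell,i)\in T$ accounts for one
numerator $v_{\ell-1}-v_\ell$ and one denominator $v_\ell$. There remain
the denominators $v_1$ of the $N$ initial samples and the numerators
$v_m$ of the $N$ final samples. Thus
\[
\Pr\{\bD=T\}=\Bigl(\frac{v_m}{v_1}\Bigr)^N
\prod_{(\ell,i)\in T}\frac{v_{\ell-1}-v_\ell}{v_\ell}
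=e^{-\lambda}\prod_{j\in T}(\theta_j-1).\qedhere
\]
\end{proof}

We now deduce the theorem. Taking $T=\emptyset$ gives
$\Pr\{\bS=0\}=e^{-\lambda}=\Pr\{\bP=0\}$. For $k\ge1$, Lemma \ref{run}
gives $e^\lambda\Pr\{\bS\le k\}=F(1)$, where $F$ is the entire function
\[
F(z)=\sum_{T\subseteq J,\;|T|\le k}\;\prod_{j\in T}(\theta_j^{\,z}-1).
\]
Without the restriction $|T|\le k$, this sum would be
$\prod_{j\in J}\theta_j^{\,z}=e^{\lambda z}$. Each factor
\[
\theta_j^{\,z}-1=\sum_{n\ge1}\frac{(\ln\theta_j)^n}{n!}\,z^n
\]
has no constant term, so the omitted products are divisible by
$z^{k+1}$. Hence $F(z)$ and $e^{\lambda z}$ have the same coefficients
through degree $k$. The higher coefficients of $F$ are positive, because
every product has nonnegative coefficients and one of the products is a
single factor with $\theta_j>1$. Setting $z=1$ gives
$F(1)>\sum_{n=0}^k\lambda^n/n!$. This is the left inequality in
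\eqref{sandwich}, that is, $\Pr\{\bS\le k\}>\Pr\{\bP\le k\}$.

For the limit, write
\[
\mu=\sum_{j\in J}(\theta_j-1)
=N\sum_{\ell=2}^m\frac{v_{\ell-1}-v_\ell}{v_\ell}.
\]
The expansion of $\mu^n$ has nonnegative terms and contains $n!$ copies
of each product $\prod_{j\in T}(\theta_j-1)$ with $|T|=n$. Hence
$F(1)\le\sum_{n=0}^k\mu^n/n!$, which is the right inequality in
\eqref{sandwich}. Finally, $\mu$ is a Riemann sum of mesh $\nu$ for
$\int_{V_{\min}}^{V_{\max}}N\,dv/v=\lambda$. As $\nu\to0$ we therefore
have $\mu\to\lambda$, and \eqref{sandwich} forces
$\Pr\{\bS\le k\}\to\Pr\{\bP\le k\}$ for every $k\ge1$. Together with the
equality at $k=0$, this is convergence in distribution. \qed

\begin{thebibliography}{9}

\bibitem{BL}
B. R. Barmish and C. M. Lagoa, ``The uniform distribution: a rigorous
justification for its use in robustness analysis,'' {\it Mathematics of
Control, Signals and Systems}, vol. 10, pp. 203--222, 1997.

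\bibitem{Chen}
X. Chen, ``Robust estimation of mean values,'' arXiv:0810.4727, 2008.

\bibitem{CAZ}
X. Chen, J. L. Aravena, and K. Zhou, ``Sample reuse techniques of
randomized algorithms for control under uncertainty,'' arXiv:0805.1660,
2008.

\bibitem{CZA}
X. Chen, K. Zhou, and J. L. Aravena, ``Fast construction of robustness
degradation function,'' {\it SIAM Journal on Control and Optimization},
vol. 42, pp. 1960--1971, 2004.

\bibitem{HS}
M. Huber and S. Schott, ``Random construction of interpolating sets for
high dimensional integration,'' arXiv:1112.3692, 2011.

\bibitem{KM}
A. Klenke and L. Mattner, ``Stochastic ordering of classical discrete
distributions,'' arXiv:0903.1361, 2009.

\bibitem{Serfling}
R. J. Serfling, ``Some elementary results on Poisson approximation in a
sequence of Bernoulli trials,'' {\it SIAM Review}, vol. 20,
pp. 567--579, 1978.

\bibitem{Shorrock}
R. W. Shorrock, ``On record values and record times,'' {\it Journal of
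Applied Probability}, vol. 9, pp. 316--326, 1972.

\end{thebibliography}

\end{document}
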